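# Beating the Branchings Algorithm at Every Connectivity for Symmetric and Node-Induced Costs

Claude

*Autonomous unpublished manuscript*

A crossing supermodular requirement in a directed graph can be covered within a factor of two by solving two rooted problems and taking the union. We show how to round the two rooted problems together, so that their solutions share a constant fraction of the cost, in two settings. For symmetric costs and a symmetric requirement function, we obtain a randomized $(2-1/1764)$-approximation. For the minimum-cost $k$-arc-connected spanning subgraph problem with costs $c(u,v)=\alpha(u)+\beta(v)$, where $\alpha,\beta\ge 0$, we obtain a randomized $(2-1/44000)$-approximation. Both guarantees hold in expectation, relative to the cut relaxation. They depend neither on the connectivity nor on the ratio between the largest and smallest costs. The second result follows from a bound for all costs and all crossing supermodular functions, whose saving depends on the cost of a heaviest matching. A constant saving for arbitrary asymmetric costs remains open.

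(*Networks-Graphs; Integer Programming, Rounding; Analysis of Algorithms*)

---

## 1. Introduction

Let $G=(V,E)$ be a loopless directed graph with $|V|\ge2$ and nonnegative rational arc costs $c$. Parallel arcs are allowed. Let $\delta^+(S)$ and $\delta^-(S)$ be the sets of arcs leaving and entering $S$. For a vector $x$ and a set $A$ of its coordinates, let $x(A)$ be the sum of those coordinates. For $x\in\mathbb R^E$, write $c(x)=\sum_e c_ex_e$. Given $f:2^V\to\mathbb Z$, we study the problem

$$
\begin{aligned}
(IP)\qquad \min\ & c(x)\\
\text{s.t. }\ & x(\delta^+(S))\ge f(S), && \text{for each } \emptyset\ne S\subsetneq V,\\
& x_e\in\{0,1\}, && \text{for each } e\in E.
\end{aligned}
$$

Throughout, $f$ is given by an evaluation oracle and is *crossing supermodular*:

$$f(S)+f(T)\le f(S\cap T)+f(S\cup T)\quad\text{whenever } S\cap T\ne\emptyset \text{ and } S\cup T\ne V. \tag{1}$$

We assume that $(IP)$ is feasible, and denote by $L$ the optimum of its relaxation to $0\le x\le1$. If $L=0$, the zero-cost arcs form a solution, so we assume $L>0$.

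Setting $f(S)=k$ on all nonempty proper subsets gives the *$k$-arc-connected spanning subgraph problem*. The case $k=1$ is the *strong connectivity problem*.

Frederickson and JáJá (1981) obtained a factor of two for strong connectivity with the *branchings algorithm*, which buys a cheapest in-branching and a cheapest out-branching. The same idea gives a factor of two for every $k$ (see Khuller and Vishkin 1994) and for every crossing supermodular function (Melkonian and Tardos 1999). Melkonian and Tardos (2005) pointed out its weakness: each half ignores what an arc is worth to the other half. They proposed primal-dual and penalty algorithms as remedies, but proved only a factor of three for them, and they asked about higher connectivity. Iterated rounding also gives a factor of three (Gabow 2007).

Known improvements on two include the following.

- With unit costs, the $k$-arc-connected problem has factor $1+O(1/k)$ (Gabow et al. 2009, Laekhanukit et al. 2012).
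- If all positive entries of an optimal fractional solution for strong connectivity are at least $\eta$, independent sampling of the two branchings gives $2-\eta$ (Hershkowitz et al. 2021).
- Neuwohner et al. (2025) go below two for directed tree augmentation with a bounded cost ratio.
- Hajiaghayi and Yun (2026) recently obtained $2-2^{-3\cdot10^{11}}$ for $k=1$ and arbitrary costs.

We allow arbitrary connectivity together with an unbounded range of costs, and restrict the form of the costs instead. Call an instance *symmetric* if $f(S)=f(V-S)$ for all $S$, and the arcs come in pairs $e,\bar e$ with opposite directions and equal costs.

**Theorem 1** *For symmetric instances, a randomized polynomial-time algorithm finds a solution of $(IP)$ with expected cost at most $(2-1/1764)L$.*

For symmetric strong connectivity the better factor $3/2$ is classical (Frederickson and JáJá 1982). Better factors are also known for large $k$ when an arc may be bought repeatedly (Hershkowitz et al. 2024). The content of Theorem 1 is that it holds uniformly in $k$ when each arc may be bought only once.

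For the second result, call a set of arcs a *matching* if its tails are distinct and its heads are distinct. Let $W$ be the largest cost of a matching in $G$.

**Theorem 2** *For every instance, a randomized polynomial-time algorithm finds a solution of $(IP)$ with expected cost at most*

$$\left(2-\frac{1}{32\,(21+16W/L)^2}\right)L .$$

The saving is a constant when $W=O(L)$. This covers *node-induced* costs $\alpha(u)+\beta(v)$, where the objective is a weighted sum of outdegrees and indegrees. The degree penalties of Melkonian and Tardos (2005) have this form. So do the costs in the node-weighted traveling salesman problem studied by Svensson (2015).

**Corollary 1** *Consider the $k$-arc-connected spanning subgraph problem, for any $k\ge1$.*

*(i) If $c(u,v)=\alpha(u)+\beta(v)$ with $\alpha,\beta\ge0$, the factor in Theorem 2 is less than $2-1/44000$.*

*(ii) Let $c^+(u)$ be the least cost of an arc leaving $u$, and $c^-(v)$ the least cost of an arc entering $v$. If every arc satisfies $c(u,v)\le\rho\,(c^+(u)+c^-(v))$, the factor is at most $2-1/\big(32(21+32\rho/k)^2\big)$.*

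To our knowledge, no constant below two valid for all $k$ was known in the setting of Theorem 1 or Corollary 1(i). For $k=1$ and node-induced costs, the corollary improves the constant of Hajiaghayi and Yun, although their theorem covers all costs. We do not obtain a constant saving for all costs. Section 4.4 shows that this would need an additional idea.

Several of our tools come from earlier work. Turning a sparse fractional solution into overlap between two random solutions is the idea of Laekhanukit et al. (2012). Hajiaghayi and Yun (2026) also use a linear program that keeps two rooted solutions close, and they also correlate their random trees, by a method different from ours. Mean-preserving walks on the faces of a polytope are standard (Gandhi et al. 2006, Bansal 2019).

We add two ingredients. The first is a sparsity bound for each cost class separately, regardless of how many cheaper arcs there are. The second is a way to keep the rounding of one class from destroying the overlap gained in the others.

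Section 2 presents the algorithm and states its guarantee under a structural condition. Section 3 proves this guarantee. Section 4 verifies the condition in our settings and gives a bad case example. Section 5 lists open problems.

## 2. The Algorithm

We first compute a fractional solution for each of the two rooted problems, and then round the pair.

### 2.1 Two Polytopes and a Penalty

Fix a root $r\in V$, and define

$$
\begin{aligned}
P^+&=\{x\in[0,1]^E:\ x(\delta^+(S))\ge f(S)\ \text{ for each } \emptyset\ne S\subseteq V-r\},\\
P^-&=\{x\in[0,1]^E:\ x(\delta^-(S))\ge f(V-S)\ \text{ for each } \emptyset\ne S\subseteq V-r\}.
\end{aligned}
$$

Their intersection is the relaxation of $(IP)$. Each right-hand side satisfies the supermodular inequality on every two intersecting subsets of $V-r$. Thus every statement about $P^+$ has a counterpart for $P^-$, obtained by reversing the arcs.

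We use two classical facts (Frank 1979; see also Schrijver 2003). First, both polytopes are integral. Second, when a linear function is minimized over either one, some optimal dual solution has its positive cut variables on a *laminar* family, that is, a family whose members are pairwise disjoint or nested.

The union of a vertex of $P^+$ and a vertex of $P^-$, viewed as arc sets, is feasible for $(IP)$. To encourage the two halves to use the same arcs, we penalize their disagreement:

$$
(PEN)\qquad \min\Big\{c(p)+c(q)+\tfrac15\sum_{e}c_e|p_e-q_e|:\ p\in P^+,\ q\in P^-\Big\}.
$$

Let $(p,q)$ be optimal, and put

$$m_e=\min(p_e,q_e),\qquad M=c(m),\qquad U=\sum_e c_e|p_e-q_e|.$$

Taking both vectors equal to an optimum of the relaxation shows that $2M+\frac65U\le2L$. Since $c(p)+c(q)=2M+U$, we get

$$M\le L,\qquad c(p)+c(q)\le 2L-\tfrac13(L-M). \tag{2}$$

So either the two halves are already cheap, or their fractional overlap $M$ is close to $L$. Independent rounding makes poor use of this overlap. It puts $e$ in both solutions with probability $p_eq_e$, which can be far smaller than $m_e$.

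### 2.2 Rounding One Cost Class at a Time

A nonempty set $S\subseteq V-r$ is *tight* for $x\in P^+$ if its constraint holds with equality. An arc is *fractional* if $0<x_e<1$. A *direction at $x$* is a vector $d$ that vanishes outside the fractional arcs and has $d(\delta^+(S))=0$ for every tight $S$. Equivalently, $x\pm\epsilon d\in P^+$ for small $\epsilon>0$. The same terms apply to $P^-$.

An arc is *live* for a pair in $P^+\times P^-$ if it is fractional in both vectors.

The rounding takes a set $F$ of positive-cost arcs on which we want overlap. For each integer $j$, let

$$F_j=\{e\in F: 2^j\le c_e<2^{j+1}\},\qquad F_{\ge j}=\{e\in F:c_e\ge2^j\}.$$

The following subroutine changes the two vectors equally on the live arcs of $F_j$, and leaves the live arcs of higher classes untouched. All other arcs may change differently in the two vectors.

**Algorithm 2.1** $Walk(j,p,q)$

---

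1: **while** there are directions $d^+$ at $p$ and $d^-$ at $q$ that agree and are not all zero on the live arcs of $F_j$, and that vanish on the live arcs of $F_{\ge j+1}$ **do**

2: $\quad$ Let $d=(d^+,d^-)$. Find the largest $s,t>0$ such that $(p,q)+sd$ and $(p,q)-td$ lie in $P^+\times P^-$

3: $\quad$ Move to $(p,q)+sd$ with probability $t/(s+t)$, and to $(p,q)-td$ otherwise

4: **end while**

5: **return** $(p,q)$

---

Each move preserves the expectations of both vectors. Tight sets stay tight, and integral coordinates stay fixed.

Running this subroutine once for each class is not enough for our analysis. A walk for an expensive class may push the two values of a cheap arc in opposite directions, cancelling the overlap created for that arc earlier. We therefore run each walk twice, and only occasionally take both vectors from the same run.

**Algorithm 2.2** $Round(p,q,F,\lambda)$

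---

1: **for** each $j$ with $F_j\ne\emptyset$, in increasing order **do** (phase $j$)

2: $\quad$ Let $(p',q')$ and $(p'',q'')$ be two independent runs of $Walk(j,p,q)$

3: $\quad$ Toss an independent coin that shows heads with probability $\lambda$

4: $\quad$ On heads set $(p,q)\leftarrow(p',q')$; on tails set $(p,q)\leftarrow(p',q'')$

5: **end for**

6: Independently sample vertices $X$ of $P^+$ and $Y$ of $P^-$ with means $p$ and $q$

7: **return** $X\cup Y$

---

The output is always feasible, and the running time is polynomial. Separation over either polytope reduces to submodular function minimization. Hence we can solve $(PEN)$, compute the space of directions at a point, and decompose a point into vertices (Grötschel et al. 1988).

Each move lowers the dimension of the minimal face of $P^+\times P^-$ containing the pair. So a walk makes at most $2|E|$ moves, and there are at most $|E|$ phases. Directions solve homogeneous systems with coefficients $0,\pm1$, and can be chosen integral with polynomial bit length. A move then multiplies the common denominator of the coordinates by an integer of polynomial bit length, so all numbers remain of polynomial size.

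The guarantee depends on the following notion.

**Definition 1** *A function $w:V\to\mathbb R_{\ge0}$ anchors $F$ in $p$ if at least one of these conditions holds:*

*(a) Every live arc $e=(u,v)\in F$ has $w(u)\ge c_e$.*

*(b) There is a laminar family $\mathcal L$ of sets tight for $p$ such that every live arc $e=(u,v)\in F$ has disjoint sets $S\ni u$ and $T\ni v$ with the following properties. Each of $S,T$ is a singleton or a member of $\mathcal L$, and each contains a node $z$ with $w(z)\ge c_e$.*

*Anchoring in $q$ is defined in the same way, with $w(v)\ge c_e$ in (a) and sets tight for $q$ in (b).*

**Theorem 3** *Let $p\in P^+$ and $q\in P^-$, and let $M_F=\sum_{e\in F}c_e\min(p_e,q_e)$. Suppose that $w^+$ anchors $F$ in $p$, that $w^-$ anchors $F$ in $q$, and that $B>0$ satisfies*

$$B\ \ge\ M_F+4\big(c(p)+c(q)+w^+(V)+w^-(V)\big). \tag{3}$$

*Then Algorithm 2.2 with $\lambda=M_F/(2B)$ has expected cost at most*

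$$c(p)+c(q)-\frac{M_F^3}{4B^2}.$$

## 3. Approximation Guarantee for the Rounding

This section proves Theorem 3. From now on $p$ and $q$ denote the initial vectors, and $m_e=\min(p_e,q_e)$. For $e\in F_j$, let $\ell_e$ be the probability that $e$ is live at the end of the first run of phase $j$.

**Outline of the proof**

Section 3.1 shows that a walk leaves few live arcs in its class, which bounds $\sum c_e\ell_e$. Since expectations are preserved, the remaining arcs must have large values. Section 3.2 turns these large values into overlap and bounds the damage done by later phases. Section 3.3 sums over the arcs.

### 3.1 Counting the Live Arcs

**Lemma 1** *Let $x\in P^+$, let $\mathcal L$ be a laminar family of sets tight for $x$, let $A$ be a set of fractional arcs, and let $R\subseteq V$. Suppose that one of the following holds:*

*(a) every arc of $A$ has its tail in $R$;*

*(b) every $(u,v)\in A$ has disjoint sets $S\ni u$ and $T\ni v$ that both meet $R$, each being a singleton or a member of $\mathcal L$.*

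*Then the restrictions to $A$ of the directions at $x$ form a subspace of $\mathbb R^A$ of codimension at most $|R|+x(A)$.*

**Proof:** We first describe the directions as circulations in an auxiliary graph, and then count the equations that they impose on $A$.

*A laminar family suffices.* Extend $\mathcal L$ to a maximal laminar family $\mathcal K$ of tight sets. Let $\chi_S$ be the incidence vector of $\delta^+(S)$ restricted to the fractional arcs. We recall the standard argument (Jain 2001) that the vectors $\chi_S$ with $S\in\mathcal K$ span those of all tight sets.

Say that two sets *overlap* if they are neither disjoint nor nested. If tight sets $S$ and $T$ overlap, then (1) and the submodularity of cuts show that $S\cap T$ and $S\cup T$ are tight. They also show that no arc with positive value joins $S-T$ and $T-S$. Therefore

$$\chi_S+\chi_T=\chi_{S\cap T}+\chi_{S\cup T}.$$

Suppose some tight $T$ has $\chi_T$ outside the span, and choose such a $T$ overlapping the fewest members of $\mathcal K$. By maximality it overlaps some $S\in\mathcal K$. Both $S\cap T$ and $S\cup T$ overlap fewer members than $T$ does, so their vectors are in the span. The identity then puts $\chi_T$ in the span, a contradiction.

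*Directions are circulations.* Define a directed graph $H$ with vertex set $\mathcal K\cup\{V\}$. For $e=(u,v)\in E$, the *origin* of $e$ is the smallest of these sets containing $u$. Its *apex* is the smallest one containing both $u$ and $v$. In $H$, the arc $e$ runs from its origin to its apex, and may be a loop.

For $S\in\mathcal K$, we have $e\in\delta^+(S)$ exactly when the origin of $e$ is contained in $S$ and its apex is not. Also, the apex always contains the origin. So for any vector $d$, the number $d(\delta^+(S))$ is the net outflow of $d$ from the vertices of $H$ that are contained in $S$.

Subtracting the equations of the children of each member of $\mathcal K$ gives two conclusions:

- the directions at $x$ are exactly the circulations of $H$, of arbitrary sign, supported on the fractional arcs;
- the net outflow of $x$ at every vertex of $H$ is an integer.

The vertex $V$ needs no separate equation, since net outflows sum to zero.

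*Counting equations.* Partition the vertices of $H$ into the connected components formed by the fractional arcs outside $A$, ignoring directions. A vector on $A$ extends to a circulation on the fractional arcs if and only if its net outflow from each component is zero. Indeed, any imbalances that sum to zero within a component can be routed along a spanning tree of that component. Thus the codimension is at most the number of components containing an origin or an apex of an arc of $A$.

Call such a component *one-sided* if, among the ends of arcs of $A$, it contains only origins or only apexes. The net outflow of $x$ from a component is an integer, and every arc outside $A$ that crosses its boundary is integral. Hence the arcs of $A$ meeting a one-sided component have integral total value. This value is positive, so it is at least one. It follows that at most $x(A)$ components contain only origins, and at most $x(A)$ contain only apexes.

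In case (a), the arcs of $A$ have at most $|R|$ distinct origins. So at most $|R|$ components contain an origin, and at most $x(A)$ others need to be counted.

In case (b), consider an arc with its sets $S$ and $T$, and take $z\in S\cap R$ and $z'\in T\cap R$. By laminarity, a member of $\mathcal K\cup\{V\}$ that meets both $S$ and $T$ contains both. So the apex of the arc is the smallest member containing $z$ and $z'$.

View $\mathcal K\cup\{V\}$ as a rooted tree, with the nodes of $G$ attached as leaves. Every apex is then a lowest common ancestor of two leaves in $R$, and there are at most $|R|$ such ancestors. So at most $|R|$ components contain an apex, and at most $x(A)$ others need to be counted. $\square$

Note that the bound does not involve the number of arcs outside $A$. This is the reason for letting cheaper arcs move separately in the two vectors.

**Lemma 2** *Under the hypotheses of Theorem 3,*

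$$\sum_{e\in F}c_e\ell_e\le4\big(c(p)+c(q)+w^+(V)+w^-(V)\big).$$

**Proof:** Let $(p',q')$ be the result of the first run of phase $j$. Let $A$ be the set of arcs of $F_{\ge j}$ that are live for this pair, and let $R_j^\pm=\{z:w^\pm(z)\ge2^j\}$.

All arcs of $A$ were live initially, and all initially tight sets are still tight. Thus Lemma 1 applies to $(p',A,R_j^+)$ and, after reversal, to $(q',A,R_j^-)$. The vectors on $A$ that extend to directions at both $p'$ and $q'$ therefore form a subspace of codimension at most

$$K_j=|R_j^+|+|R_j^-|+p'(F_{\ge j})+q'(F_{\ge j}).$$

If $|A\cap F_j|>K_j$, this subspace contains a nonzero vector supported on $A\cap F_j$, and the walk would not have stopped. So $|A\cap F_j|\le K_j$. Taking expectations gives

$$\sum_{e\in F_j}\ell_e\le|R_j^+|+|R_j^-|+p(F_{\ge j})+q(F_{\ge j}).$$

Multiply by $2^{j+1}$ and sum over $j$. The lemma follows because $\sum_{j:\,2^j\le t}2^{j+1}\le4t$ for every $t\ge0$. $\square$

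### 3.2 Creating Overlap and Keeping It

We first bound the effect of later phases. The bound does not depend on how many phases remain.

**Lemma 3** *Condition on the history up to the end of any phase, and suppose the two current values of an arc $e$ are $a$ and $b$. Then*

$$\Pr[e\in X\cap Y]\ge ab-\lambda\sqrt{ab}.$$

**Proof:** We may assume $a,b>0$. Put $\gamma=\sqrt{b/a}$.

Consider a later phase, conditioned on the history before it. On tails, the two new values of $e$ are independent. On heads, they are $p'_e$ and $q'_e$. In both cases their means are unchanged. So the expected change in their product is

$$\lambda\operatorname{Cov}(p'_e,q'_e)\ \ge\ -\frac\lambda2\Big(\gamma\operatorname{Var}(p'_e)+\gamma^{-1}\operatorname{Var}(q'_e)\Big). \tag{4}$$

Since $q'_e$ and $q''_e$ have the same distribution, the variances in (4) are those of the values that the algorithm actually keeps.

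From phase to phase, the first value is a martingale in $[0,1]$ starting at $a$. The expected sum of its conditional variances is therefore at most $a(1-a)\le a$. For the second value, this sum is at most $b$.

Summing (4) over the later phases, the expected product falls by at most

$$\frac\lambda2(\gamma a+\gamma^{-1}b)=\lambda\sqrt{ab}.$$

In the last step $X$ and $Y$ are sampled independently, so $\Pr[e\in X\cap Y]$ equals the expected final product. $\square$

**Lemma 4** *For each $e\in F$ with $m_e>0$,*

$$\Pr[e\in X\cap Y]\ \ge\ \lambda\left(\frac{m_e^2}{m_e+\ell_e}-\lambda m_e\right).$$

**Proof:** If $e$ is not live initially, one of its values is one and the other is $m_e$. The probability is then $m_e$, which suffices.

So let $e\in F_j$ be live initially. Its values do not change before phase $j$. Condition on heads in that phase. This event has probability $\lambda$ and does not affect the distribution of the first run.

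Let $\xi$ be the smaller of the two values of $e$ at the moment when $e$ stops being live in the first run. If $e$ stays live, take the smaller value at the end of the run. Until that moment both values receive the same increments, so $\mathbb E[\xi]=m_e$.

Let $I$ be the indicator that $e$ stays live, so that $\mathbb E[I]=\ell_e$. There are two cases.

- *Case 1: $e$ stops being live.* Either $\xi=0$, or one value is one and the other is $\xi$. Integral values stay fixed and means are preserved. So the conditional probability of $e\in X\cap Y$ is $\xi$.

- *Case 2: $e$ stays live.* Its values $a,b$ at the end of the phase satisfy $\sqrt{ab}\ge\xi$. The conditional probability of $e\in X\cap Y$ is at least $\xi^2-\lambda\xi$. This is trivial if $\xi\le\lambda$. Otherwise it follows from Lemma 3, since $t^2-\lambda t$ is increasing for $t\ge\lambda$.

Put $\sigma=\mathbb E[\xi(1-I)]$. The two cases give

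$$\Pr[e\in X\cap Y\mid\text{heads in phase } j]\ \ge\ \sigma+\mathbb E[\xi^2I]-\lambda m_e.$$

Two applications of the Cauchy–Schwarz inequality give

$$m_e^2=\big(\sigma+\mathbb E[\xi I]\big)^2\le\Big(\sigma+\sqrt{\ell_e\,\mathbb E[\xi^2I]}\Big)^2\le(\sigma+\ell_e)\big(\sigma+\mathbb E[\xi^2I]\big).$$

Since $\sigma\le m_e$, we get $\sigma+\mathbb E[\xi^2I]\ge m_e^2/(m_e+\ell_e)$. Multiplying by the probability of heads proves the lemma. $\square$

### 3.3 Summing over the Arcs

**Proof of Theorem 3:** The expected cost is

$$c(p)+c(q)-\sum_e c_e\Pr[e\in X\cap Y].$$

If $M_F=0$, there is nothing more to prove. Otherwise, the Cauchy–Schwarz inequality, Lemma 2 and (3) give

$$\sum_{e\in F:\,m_e>0}\frac{c_em_e^2}{m_e+\ell_e}\ \ge\ \frac{M_F^2}{M_F+\sum_{e\in F}c_e\ell_e}\ \ge\ \frac{M_F^2}{B}.$$

By Lemma 4, the expected cost of $X\cap Y$ is at least $\lambda(M_F^2/B-\lambda M_F)$. For $\lambda=M_F/(2B)$, this equals $M_F^3/(4B^2)$. $\square$

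## 4. Finding the Anchors

In this section $(p,q)$ is an optimal solution of $(PEN)$. Duality always supplies a suitable tight set around one end of each arc. The assumptions on the costs take care of the other end.

### 4.1 Node Weights from the Dual

**Lemma 5** *There are a laminar family $\mathcal L^+$ of sets tight for $p$, and a function $\omega^+:V\to\mathbb R_{\ge0}$ with $\omega^+(V)\le\frac32c(p)$, with the following property. Every positive-cost arc $e$ that is fractional in $p$ leaves a member of $\mathcal L^+$ containing a node $z$ with $\omega^+(z)\ge c_e$.*

*The reversed statement holds for $q$, with a family $\mathcal L^-$ and a function $\omega^-$.*

**Proof:** With $q$ fixed, $p$ minimizes the convex objective of $(PEN)$ over $P^+$. Hence $p$ minimizes $\sum_e a_ex_e$ over $P^+$ for some subgradient $a$ of that objective. Every subgradient satisfies

$$\tfrac45c_e\le a_e\le\tfrac65c_e.$$

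Take an optimal dual solution for the costs $a$ whose cut variables $y$ have laminar support. Let $\mathcal L^+$ consist of the sets $S$ with $y_S>0$ that are left by at least one fractional arc.

By complementary slackness these sets are tight. Neither bound on a fractional coordinate is active, so we also have

$$\sum_{S\in\mathcal L^+:\,e\in\delta^+(S)}y_S=a_e\qquad\text{for each fractional } e. \tag{5}$$

For $S\in\mathcal L^+$, the total value of the fractional arcs leaving $S$ is a positive integer. Multiplying (5) by $p_e$ and summing therefore gives

$$\sum_{S\in\mathcal L^+}y_S\le\sum_{e\text{ fractional}}a_ep_e\le\tfrac65c(p). \tag{6}$$

Define a height $h(S)$ and a representative $z(S)\in S$ for each $S\in\mathcal L^+$, from the smallest sets upward. If $S$ is minimal, let $h(S)=y_S$ and choose any node of $S$. Otherwise, choose a child $C$ of largest height, and let $h(S)=y_S+h(C)$ and $z(S)=z(C)$. Put

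$$\omega^+(z)=\tfrac54\sum_{S\in\mathcal L^+:\,z(S)=z}y_S.$$

Then $\omega^+(V)\le\frac32c(p)$ by (6). By construction, $\omega^+(z(S))\ge\frac54h(S)$.

The members of $\mathcal L^+$ left by a positive-cost fractional arc $e$ form a chain, which is nonempty by (5). Its largest member $S$ has $h(S)\ge a_e\ge\frac45c_e$. Thus $\omega^+(z(S))\ge c_e$. $\square$

We will also use the following consequence of (2). For $0\le\eta\le1/9$,

$$c(p)+c(q)-\eta\,\frac{M^3}{L^2}\ \le\ (2-\eta)L. \tag{7}$$

Indeed, with $\mu=M/L\in[0,1]$, we have $\eta(1-\mu^3)\le3\eta(1-\mu)\le(1-\mu)/3$.

### 4.2 Symmetric Instances

**Proof of Theorem 1:** For a vector $x$, define $\bar x$ by $\bar x_e=x_{\bar e}$. This map preserves cost and exchanges $P^+$ and $P^-$. So if $(p,q)$ is optimal for $(PEN)$, then so is $(\bar q,\bar p)$, and so is the average of these two pairs. We may therefore assume that $q=\bar p$. Then $p$ and $q$ have the same tight sets, and $c(p)=c(q)\le L$.

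Let $F$ consist of all positive-cost arcs, so that $M_F=M$. If $e=(u,v)\in F$ is live, both $e$ and $\bar e$ are fractional in $p$. Lemma 5 gives sets $S,T\in\mathcal L^+$ with

$$u\in S,\quad v\notin S,\qquad v\in T,\quad u\notin T,$$

each containing a node of $\omega^+$-weight at least $c_e$. Neither set contains the other, so they are disjoint.

Thus $\omega^+$ anchors $F$ in both $p$ and $q$, by condition (b). Since $\omega^+(V)\le\frac32L$, inequality (3) holds with

$$B=L+4(2L+3L)=21L.$$

Theorem 3 gives expected cost at most $c(p)+c(q)-M^3/(1764L^2)$. By (7), this is at most $(2-1/1764)L$. $\square$

### 4.3 Instances with Light Matchings

**Proof of Theorem 2:** By the duality theorem for maximum-weight bipartite matching, we can compute $\alpha,\beta:V\to\mathbb R_{\ge0}$ such that $\alpha(V)+\beta(V)=W$ and

$$c_e\le\alpha(u)+\beta(v)\qquad\text{for each arc } e=(u,v).$$

Split the positive-cost arcs into those with $c_e\le2\alpha(u)$ and the rest. The rest satisfy $c_e\le2\beta(v)$. Let $F$ be a part with $M_F\ge M/2$. We treat the first part. The argument for the second exchanges the roles of $p$ and $q$, and of tails and heads.

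The function $w^+=2\alpha$ anchors $F$ in $p$, by condition (a).

The function $w^-=2\alpha+\omega^-$ anchors $F$ in $q$, by condition (b). To see this, take a live arc $e=(u,v)\in F$. Lemma 5 gives a set $T\in\mathcal L^-$ that contains $v$, avoids $u$, and contains a node of weight at least $c_e$. For the other set take $S=\{u\}$.

We have $w^+(V)+w^-(V)\le4W+\frac32c(q)\le4W+3L$. Hence (3) holds with

$$B=L+4(2L+4W+3L)=21L+16W.$$

Theorem 3 gives expected cost at most $c(p)+c(q)-M^3/(32B^2)$. Now apply (7) with $\eta=L^2/(32B^2)$. $\square$

**Proof of Corollary 1:** In every fractional solution, each node has outdegree at least $k$ and indegree at least $k$.

In case (i), this gives $L\ge k(\alpha(V)+\beta(V))\ge kW$. So $W/L\le1$, and the saving is at least $1/(32\cdot37^2)=1/43808$.

In case (ii), we have $L\ge k\,c^+(V)$ and $L\ge k\,c^-(V)$. Therefore $W\le\rho\,(c^+(V)+c^-(V))\le2\rho L/k$. $\square$

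### 4.4 A Bad Case Example

The proof of Theorem 2 never compares a constraint of $P^+$ with a constraint of $P^-$. It remains valid when the two polytopes have unrelated integer right-hand sides, each supermodular on intersecting subsets of $V-r$. Here $L$ is the minimum cost over their intersection. The following example shows that, in this generality, the saving must decay polynomially in $W/L$.

Take nodes $r,s,t$ and $n^2$ node-disjoint unit-cost arcs $e_{ij}=(u_{ij},v_{ij})$, for $1\le i,j\le n$. These are the only arcs of $G$. We use two auxiliary arc sets to define the requirements:

- $D$ contains the arcs $(s,u_{i1})$, $(v_{ij},u_{i,j+1})$ for $j<n$, and $(v_{in},r)$. It completes each row of the array to a path from $s$ to $r$.
- $D'$ contains the arcs $(r,u_{1j})$, $(v_{ij},u_{i+1,j})$ for $i<n$, and $(v_{nj},t)$. It completes each column to a path from $r$ to $t$.

For $S\subseteq V-r$, let the right-hand sides for $P^+$ and $P^-$ be

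$$|S\cap\{s\}|-|\delta_D^+(S)|\qquad\text{and}\qquad|S\cap\{t\}|-|\delta_{D'}^-(S)|.$$

Both functions are supermodular. A point of $P^+$ must support one unit of flow along the rows, and a point of $P^-$ one unit along the columns.

Giving every arc the value $1/n$ is optimal, so $L=n$. All arcs together form a matching, so $W=n^2$. An integral solution contains a full row and a full column, and so costs at least

$$2n-1=(2-L/W)L.$$

The example is not an instance of $(IP)$, because its two requirements together violate (1). It shows that a constant saving for all costs must use a relation between the two halves, such as (1) for pairs of sets of which exactly one contains the root.

## 5. Future Directions

- *Arbitrary asymmetric costs.* Lemma 5 always places the tail of a live arc in a suitable set tight for $p$, and its head in a suitable set tight for $q$. Condition (b) needs both sets to be tight for the same vector. Closing this gap by uncrossing the two families would give a factor below two for every crossing supermodular function.

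- *The size of the saving.* We have not optimized the constants, and Lemma 4 discards every outcome in which the coin of the arc's own phase shows tails. For strong connectivity, the integrality gap is at least $3/2$ (Laekhanukit et al. 2012). It would be interesting to know whether any crossing supermodular function has a larger gap.
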